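\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Gp}{G^{\mathrm{plain}}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}

\title{The Price of Least Squares in Zero-Shot RL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Successor features encode a new reward function by least-squares
regression on $d$ features. Ollivier \cite{direct} showed that this step
is optimal when rewards are white noise. For other Gaussian priors, such
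as the temporally smooth Dirichlet prior, he restored optimality by
regressing in the norm of the prior instead.

We determine how much this change can gain, when each method uses its own
best features. If the prior has condition number $\kappa$ relative to
white noise, the worst-case ratio between the two expected returns, over
all finite Markov decision processes, is
\[
\Theta\left(\sqrt{\frac{\log \kappa}{d}}+\log\log\kappa\right).
\]
For one feature, the ratio is exactly the maximal length of a gradient
flow line of a quadratic function with condition number $\kappa$, started
at unit distance from the minimum.

So no choice of features makes least squares optimal within a constant
factor, however large $d$ is, and this already fails for the Dirichlet
prior. On the other hand, once $d\geq \log\kappa$, no linear task
representation of the same dimension can beat ordinary successor features
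by more than a factor $O(\log\log\kappa)$, in any environment.
\end{abstract}

\section{Introduction}

In zero-shot reinforcement learning (RL), an agent is pretrained without
rewards, and must then act on a new reward function $r$ with no further
learning. Successor features (SFs, \cite{barreto,borsa}) do this with $d$
features $\phi$. They fit $r\approx z^\top\phi$ by least squares on the
states of the dataset, then apply a pretrained policy $\pi_z$ that is
optimal for the fitted reward. We call this method \emph{plain} SFs.

Ollivier \cite{direct} evaluates such methods by their expected return
when $r$ is drawn from a prior. He proves that plain SFs use their
features optimally under a white noise prior. For a general Gaussian prior
$\exp(-\norm{r}_K^2/2)$, he replaces least squares with a projection in
the norm $\norm{\cdot}_K$. These \emph{adapted} SFs, with the best
features, are optimal among all linear task representations of dimension
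$d$.

The adapted projection has a cost \cite[\S 3.2]{direct}. For the Dirichlet
prior, it needs the reward at both ends of a transition, which some task
descriptions do not provide. One can keep the least-squares encoder and
correct the policies instead, but this involves the inverse of $K$.

A third option is to keep plain SFs unchanged, and to use the prior only
when choosing the features. Could the optimality result of \cite{direct}
be extended to this simpler method, at least up to a constant factor? If
not, how much is lost? The answer depends on the condition number $\kappa$
of $\norm{\cdot}^2_K$ relative to the least-squares norm. Our results are
as follows.

\begin{itemize}
\item The largest possible ratio between the best returns of adapted and
plain SFs is of order $\sqrt{(\ln\kappa)/d}+\ln\ln\kappa$, uniformly in
$d$ and $\kappa$ (Theorem~\ref{thm:main}). The upper bound does not depend
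on the number of states, the number of actions or the discount factor. The
matching examples use the Dirichlet prior of \cite{direct}.

\item For $d=1$ we find the worst-case ratio exactly. It is the maximal
length of a gradient flow line, and equals
$(\frac12+o(1))\sqrt{\ln\kappa}$ (Theorem~\ref{thm:one}).

\item Simple ``band-limited'' features always achieve a ratio
$O(\sqrt{\ln\kappa})$. They recover a fraction $1-\eps$ of the optimal
return if one allows $O(\eps^{-1}\ln\kappa)$ times more features
(Proposition~\ref{prop:band}). They cannot reach the rate $\ln\ln\kappa$
(Section~\ref{sec:features}).
\end{itemize}

To our knowledge, no bound on this ratio was known in either direction.
The closest work is \cite{direct}, which does not compare the two
projections. Optimal features have been characterized under strong policy
regularization, for white noise and sparse rewards \cite{best}, and for
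the approximation of advantage functions \cite{suaf}. The rank
obstructions of \cite{zheng} concern exact forward-backward
representations \cite{zeroshot}. Methods such as \cite{zol,bls} modify
task inference for an already pretrained model, whereas we optimize over
the features on both sides.

Several tools come from elsewhere. We use the solution of the
Kadison--Singer problem \cite{mss} and the Gaussian rotation of Maurey and
Pisier \cite{pisier}. Our dyadic splitting and one of our examples follow
the classical analysis of triangular truncation of matrices \cite{kp}. The
order $\sqrt{\ln\kappa}$ for the length of quadratic gradient flows is due
to Gupta, Balakrishnan and Ramdas \cite{gbr}.

\section{Setup, Notation, and the Two Projections}

\subsection{General Notation}

\paragraph{Environment and prior.} We work in a Markov decision process
(MDP) with $n$ states, finitely many actions, discount factor
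$\gamma\in(0,1)$ and initial distribution $\rho_0$. Rewards are functions
of the state. The \emph{return} of a policy $\pi$ for a reward $r$ is
$\E\sum_{t\geq0}\gamma^tr(s_t)$, with $s_0\sim\rho_0$.

The states of the dataset have a distribution $\rho$ with full support,
and $\norm{f}_\rho^2:=\E_{s\sim\rho}f(s)^2$. Rewards are drawn from the
Gaussian prior with density proportional to $\exp(-\norm{r}_K^2/2)$, for
some Euclidean norm $\norm{\cdot}_K$. White noise is the case
$\norm{\cdot}_K=\norm{\cdot}_\rho$. The Dirichlet prior with parameter
$\alpha>0$ is the case
\begin{equation}
\label{eq:dirichlet}
\norm{f}_K^2=\E\,(f(s_t)-f(s_{t+1}))^2+\alpha\norm{f}_\rho^2 ,
\end{equation}
where $(s_t,s_{t+1})$ is a transition from the dataset. For this prior we
assume that $s_t$ and $s_{t+1}$ both have law $\rho$.

\paragraph{Modes and condition number.} Choose a basis $e_1,\ldots,e_n$ of
reward functions that is orthonormal for $\norm{\cdot}_K$ and orthogonal
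for $\norm{\cdot}_\rho$. We call the $e_i$ the \emph{modes}, and
$\sigma_i:=\norm{e_i}_\rho^2$ their \emph{variances}. Set
\[
\Sigma:=\diag(\sigma_1,\ldots,\sigma_n),\qquad
\kappa:=\frac{\max_i\sigma_i}{\min_i\sigma_i}.
\]
White noise has $\kappa=1$, and the Dirichlet prior has
$\kappa\leq1+4/\alpha$.

From now on, rewards and features are written as coordinate vectors in
this basis, with the usual dot product $\langle\cdot,\cdot\rangle$ and
norm $|\cdot|$. Thus
\[
r\sim N(0,\Id),\qquad \norm{x}_K=|x|,\qquad
\norm{x}_\rho^2=x^\top\Sigma x .
\]
The return of $\pi$ is linear in $r$, so it equals
$\langle\mu_\pi,r\rangle$ for some $\mu_\pi\in\R^n$. The optimal return is
the convex, positively homogeneous function
\[
h(r):=\max_\pi\,\langle\mu_\pi,r\rangle .
\]

\subsection{Plain and Adapted Successor Features}

Let $X$ be a matrix whose columns are at most $d$ linearly independent
features. Both methods project $r$ onto the span of $X$, then apply a
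policy with maximal return for the projected reward. Adapted SFs use the
orthogonal projection for $\norm{\cdot}_K$. Plain SFs use the orthogonal
projection for $\norm{\cdot}_\rho$, namely
\begin{equation}
\label{eq:T}
T:=X(X^\top\Sigma X)^{-1}X^\top\Sigma .
\end{equation}
Ties between optimal policies are broken by an arbitrary measurable rule.
All our bounds and examples hold for every such rule.

Let $G_d$ be the expected return of adapted SFs on the true reward $r$,
maximized over $X$. Let $\Gp_d$ be the corresponding supremum for plain
SFs. These are the opposites of the best zero-shot losses in the sense of
\cite{direct}. Since the prior is centered, an agent that ignores the task
has expected return $0$. So both numbers are nonnegative, and measure the
gain from being told the task.

No method with a linear encoder $r\mapsto z\in\R^d$ can exceed $G_d$,
whatever its policies $\pi_z$ (\cite[\S 3]{direct}; the argument is
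recalled in Appendix~\ref{sec:upper}). In particular $\Gp_d\leq G_d$.

We define the \emph{price of least squares} $R(d,\kappa)$ as the smallest
number such that
\[
G_d\leq R(d,\kappa)\,\Gp_d
\]
for every finite MDP, every $\rho$, and every Gaussian prior with
condition number at most $\kappa$.

\section{How Much Does the Adapted Projection Gain?}

The upper bounds below are proved in Appendix~\ref{sec:upper}, and the
examples are built in Appendix~\ref{sec:lower}.

\subsection{Band-Limited Features}

The two projections coincide when the features are modes. They remain
close when each feature only mixes modes with similar variances. Group the
modes into \emph{octaves}
$\{i:2^j\leq\sigma_i/\min_{i'}\sigma_{i'}<2^{j+1}\}$, and call a vector
\emph{band-limited} if it is supported in a single octave.

\begin{prop}[Guarantees from band-limited features]
\label{prop:band}
In any finite MDP, for any Gaussian prior and any $d\geq 1$,
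\begin{equation}
\label{eq:band1}
G_d\leq12\sqrt{\min\left(1+\log_2\kappa,\ \lceil n/d\rceil\right)}\;\Gp_d .
\end{equation}
Moreover, for any integer $L\geq1$,
\begin{equation}
\label{eq:band2}
\Gp_{Ld}\geq\left(1-\sinh\frac{\ln\kappa}{2L}\right)G_d .
\end{equation}
\end{prop}

The second bound uses $L$ narrow bands in place of octaves, and $L$ times
more features. The first bound keeps the number of features unchanged.
This is where we use \cite{mss}.

\subsection{The Exact Price for One Feature}

For a positive definite matrix $\Sigma$, let
\[
\Lambda(\Sigma):=\max_{|x|=1}\int_0^\infty|\Sigma e^{-t\Sigma}x|\,dt .
\]
This is the maximal length of a gradient flow line of $x^\top\Sigma x/2$
that starts on the unit sphere.

\begin{thm}[The price for one feature is a path length]
\label{thm:one}
In any finite MDP, $G_1\leq\Lambda(\Sigma)\,\Gp_1$. For every $\kappa>1$,
\[
R(1,\kappa)=\sup\Lambda(\Sigma),
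\]
where the supremum is over positive definite matrices of any size with
condition number at most $\kappa$. When $\kappa\to\infty$,
\[
\left(\tfrac12-o(1)\right)\sqrt{\ln\kappa}\leq R(1,\kappa)\leq
\tfrac12\sqrt{\ln\kappa}+1+\tfrac1e ,
\]
and the upper bound holds for all $\kappa$.
\end{thm}

The flow appears because a feature $x$ plays two roles in plain SFs. The
agent measures the reward along $\Sigma x$, but plans for the reward
$\pm x$. Its expected return is therefore a derivative of the optimal
return at $x$, in the direction $\Sigma x$. Integrating this derivative
along the flow recovers the optimal return.

\subsection{The Price for Any Number of Features}

One might expect the rate $\sqrt{\ln\kappa}$ to persist for all $d$, since
both methods receive the extra features. In fact the price decreases
until $d$ is about $\ln\kappa/(\ln\ln\kappa)^2$, and then stays at a level
that is exponentially smaller but still unbounded.

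\begin{thm}[The price of least squares]
\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $d\geq1$ and
$\kappa\geq16$,
\begin{equation}
\label{eq:main}
c\left(\sqrt{\frac{\ln\kappa}{d}}+\ln\ln\kappa\right)\leq R(d,\kappa)\leq
C\left(\sqrt{\frac{\ln\kappa}{d}}+\ln\ln\kappa\right).
\end{equation}
The lower bound holds for every $\gamma\in(0,1)$, with $\rho=\rho_0$
uniform, a dataset collected by the uniform policy, and the Dirichlet
prior with $\alpha=2/(\kappa-1)$.
\end{thm}

In particular, for the Dirichlet prior with $\alpha\leq1/8$, the largest
gain of adapted over plain SFs is of order
$\sqrt{\ln(1/\alpha)/d}+\ln\ln(1/\alpha)$.

\paragraph{Outline of the upper bound.} The optimal features define a
Gaussian reward whose components may be correlated across all octaves. We
remove these correlations in rounds. Each round cuts every current block
of octaves into two halves and makes the halves independent. The main step
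(Lemma~\ref{lem:split}) shows that a round lowers the expected optimal
return by only $O(\Gp_d)$, up to a negligible error, whatever the number
of blocks. Indeed, the rate at which return is lost during the round is
itself controlled by the return of a plain SF agent.

A round doubles the rank, and a random projection brings it back down.
This works as long as there are fewer blocks than a constant times $d$. So
we perform $O(\ln\ln\kappa)$ rounds, and end with blocks of roughly
$(\ln\kappa)/d$ octaves. Band-limited features handle those blocks. This
accounts for the two terms in \eqref{eq:main}.

\section{Discussion}

\subsection{Which Features Compensate for the Wrong Projection?}
\label{sec:features}

\paragraph{Band-limited features are not enough.} Take $L$ consecutive
octaves with $d$ modes each. Write $x=(x_1,\ldots,x_L)$ with $x_j\in\R^d$,
and let $h(x)=|x_1+\cdots+x_L|$. (Lemma~\ref{lem:mdp} turns such functions
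into MDPs.) Then $G_d\geq\sqrt{Ld/2}$. With band-limited features, the
agent observes $d$ orthonormal band-limited components of $r$, so its
expected return is at most $\sqrt d$. Such features therefore lose a
factor of order $\sqrt{\ln\kappa}$ for every $d$.

\paragraph{Using the mismatch.} The features behind
Theorem~\ref{thm:main} are spread over many octaves. Least squares mostly
sees their high-variance part, which determines what is measured. Their
low-variance part barely affects the regression, but still influences the
policy. The proof chooses these two parts separately. It also devotes at
least half of the features it builds to steering the policy, with no
regard for what they measure. This is impossible with a single feature.

\paragraph{Other mismatches.} The upper bounds only use that $h$ is a
maximum of linear functions and that the two norms are Euclidean. So they
apply to any pair of a projection norm and a Gaussian prior. For instance,
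suppose rewards are white noise for a distribution $\rho'$, while the
regression uses $\rho$. Then $\kappa=\max(\rho/\rho')\max(\rho'/\rho)$,
and for $d\geq\ln\kappa$, suitable features reduce the cost of this
distribution shift to a factor $O(\ln\ln\kappa)$.

\subsection{Limitations and Future Directions}

\paragraph{Algorithms and constants.} Our results concern the best
features and exact regressions. They give no efficient way to learn these
features, and ignore the noise from finitely many reward samples. The
constant $C$ in Theorem~\ref{thm:main} is very large, so the theorem
describes a growth rate. For moderate $\kappa$, the explicit bounds of
Proposition~\ref{prop:band} and Theorem~\ref{thm:one} are more
informative.

\paragraph{Restricted environments.} Our examples have many actions, each
of which slightly perturbs a random walk. We do not know the price of
least squares for the Dirichlet prior in deterministic environments.

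\section{Conclusions}

Adapting the projection of successor features to a Gaussian prior can
improve the best expected return by a factor of order
$\sqrt{(\ln\kappa)/d}+\ln\ln\kappa$, and never by more. Hence the adapted
projection of \cite{direct} cannot be dropped at constant cost. But with
logarithmically many features, all but a doubly logarithmic factor of its
benefit can be obtained through the choice of features alone.

\appendix

\section{Proofs of the Upper Bounds}
\label{sec:upper}

We write $\norm{\cdot}$ and $\norm{\cdot}_F$ for the operator and
Frobenius norms, and $[A,B]$ for the concatenation of columns. A matrix is
supported in a set of modes if its other rows vanish. The letter $C$
denotes absolute constants. In this appendix we abbreviate
\[
\delta:=\Gp_d .
\]

\subsection{Gaussian Averages}

For a matrix $A$ with $n$ rows, set $H(A):=\E\,h(A\zeta)$, where $\zeta$
is a standard Gaussian vector. This only depends on $AA^\top$. The
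function $H$ is a seminorm, and
\begin{equation}
\label{eq:ideal}
H(AM)\leq\norm{M}H(A).
\end{equation}
Indeed, if $\norm M\leq1$, then $\zeta$ has the same law as
$M\zeta'+(\Id-MM^\top)^{1/2}\zeta''$ with independent standard Gaussians
$\zeta',\zeta''$, and Jensen's inequality applies to $\zeta''$.

Knowing a linear encoding $z\in\R^d$ of $r$ amounts to knowing $\Pi r$,
for some orthogonal projector $\Pi$ of rank at most $d$. Since $r-\Pi r$
is centered and independent of $\Pi r$,
\begin{equation}
\label{eq:posterior}
\E\langle\mu_{\pi_z},r\rangle=\E\langle\mu_{\pi_z},\Pi r\rangle\leq H(\Pi),
\end{equation}
with equality for adapted SFs. Together with \eqref{eq:ideal}, this gives
\[
G_d=\max\{H(U):\norm U\leq1,\ \rank U\leq d\}.
\]
It follows that $H(A)\leq2\norm AG_d$ whenever $\rank A\leq2d$.

For plain SFs with features $X$, the matrix $\Pi$ is the orthogonal
projector onto the span of $\Sigma X$. For any basis $Y$ of that span,
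\begin{equation}
\label{eq:TPi}
T=X(Y^\top X)^{-1}Y^\top,\qquad \Pi=Y(Y^\top Y)^{-1}Y^\top .
\end{equation}
In particular $T\Pi=T$ and $\Pi T=\Pi$. The next lemma is the only
property of $\delta$ that the upper bounds use.

\begin{lem}
\label{lem:basic}
For any set of at most $d$ features and any $\tau>0$,
\[
H(T)\leq H(T-\tau\Pi)+\tau\delta .
\]
\end{lem}

\begin{proof}
Let $\mu$ be the vector of the policy chosen by plain SFs, so that
$\langle\mu,Tr\rangle=h(Tr)$. Then
$h(Tr-\tau\Pi r)\geq h(Tr)-\tau\langle\mu,\Pi r\rangle$. By
\eqref{eq:posterior}, $\E\langle\mu,\Pi r\rangle$ is the expected return,
which is at most $\delta$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:one}]
For one feature $x$, let $y:=\Sigma x/|\Sigma x|$. Then
$T=xy^\top/\langle x,y\rangle$ and $\Pi=yy^\top$, with
$\langle x,y\rangle>0$. After rescaling $\tau$, Lemma~\ref{lem:basic}
reads
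\[
H(x)\leq H(x-\tau\Sigma x)+\tau|\Sigma x|\,\delta\qquad(\tau>0).
\]
So, along $x_t:=e^{-t\Sigma}x$, the Lipschitz function $t\mapsto H(x_t)$
has derivative at least $-|\Sigma x_t|\delta$ almost everywhere. It tends
to $0$. Hence $H(x)\leq\Lambda(\Sigma)\delta$ for all unit vectors $x$,
that is, $G_1\leq\Lambda(\Sigma)\delta$.

To bound $\Lambda(\Sigma)$, which is invariant under scaling, assume that
the spectrum of $\Sigma$ lies in $[1,\kappa]$, and let $|x|=1$. The times
$t\leq1/\kappa$ contribute at most $1$ to the length. For $t\geq1$ we have
$|\Sigma x_t|\leq e^{-t}$, which contributes at most $1/e$. Finally
$\int_0^\infty t|\Sigma x_t|^2dt=1/4$, so by Cauchy--Schwarz the times in
$[1/\kappa,1]$ contribute at most $\frac12\sqrt{\ln\kappa}$.
\end{proof}

\subsection{Band-Limited Features}

\begin{lem}
\label{lem:band}
Partition the modes into bands, within each of which the variances differ
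by a factor at most $b$. Let $G'$ be the maximum of $H(U)$ over matrices
$U$ with at most $d$ orthonormal columns, each supported in one band. Then
\[
\delta\geq\left(1-\frac{b-1}{2\sqrt b}\right)G' .
\]
\end{lem}

\begin{proof}
Use a maximizer $U$ as features. Then $T$ and $\Pi$ are block-diagonal
with respect to the bands. So is $T-\Pi=(\Id-\Pi)T$, which has rank at
most $d$. Therefore $H(T-\Pi)\leq\norm{T-\Pi}G'$.

Let $\eta:=(b-1)/(b+1)$. Take $g$ supported in one band, and set $x:=Tg$.
For a suitable scalar $t$ we have $|x-t\Sigma x|\leq\eta|x|$. As
$\Sigma x$ lies in the range of $\Pi$, this gives
$|(\Id-\Pi)x|\leq\eta|x|$. Hence
\[
|(T-\Pi)g|=|(\Id-\Pi)x|\leq\frac{\eta}{\sqrt{1-\eta^2}}|\Pi x|
=\frac{b-1}{2\sqrt b}|\Pi g| .
\]
Also $H(T)\geq H(TU)=H(U)=G'$. Now apply Lemma~\ref{lem:basic} with
$\tau=1$.
\end{proof}

Taking the octaves as bands, and using \eqref{eq:ideal}, we get
\begin{equation}
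\label{eq:cheap}
H(A)\leq2\norm A\,\delta
\end{equation}
whenever the range of $A$ lies in the span of at most $d$ band-limited
vectors.

We now use the following result \cite[Corollary 1.5]{mss}. \emph{Let
$\ell$ be a positive integer, and let $u_1,\ldots,u_N$ be vectors with
$\sum u_iu_i^\top=\Id$ and $|u_i|^2\leq\eta$. Then the indices can be
partitioned into $\ell$ parts, on each of which
$\norm{\sum u_iu_i^\top}\leq(\ell^{-1/2}+\eta^{1/2})^2$.} The same holds
if $\sum u_iu_i^\top\preceq\Id$, as one sees by adding short vectors.

\begin{lem}
\label{lem:ks}
Let $A$ have at most $d$ columns, with $\norm A\leq1$. Assume that its
range lies in the span of at most $\ell d$ band-limited vectors, for some
integer $\ell\geq1$. Then $H(A)\leq12\sqrt\ell\,\delta$.

This applies in particular if each column of $A$ meets at most $\ell$
octaves.
\end{lem}

\begin{proof}
Write $A=\sum_ib_iv_i^\top$, with at most $\ell d$ orthonormal
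band-limited vectors $b_i$ and with $v_i\neq0$. Then
$\sum v_iv_i^\top\preceq\Id$ and $\sum|v_i|^2\leq d$. Let
$k_i:=\lceil\ell|v_i|^2\rceil$, and set $u_{ij}:=v_i/\sqrt{k_i}$ for
$1\leq j\leq k_i$. There are at most $2\ell d$ pairs $(i,j)$, each
$|u_{ij}|^2$ is at most $1/\ell$, and
\[
A=\sum_{i,j}k_i^{-1/2}\,b_i\,u_{ij}^\top .
\]
Partition the pairs into $\ell$ parts with
$\lVert\sum u_{ij}u_{ij}^\top\rVert\leq4/\ell$ on each part. Subdivide
these parts into at most $3\ell$ pieces of size at most $d$.

The matrix with columns $k_i^{-1/2}b_i$, indexed by all pairs $(i,j)$, has
norm $1$. So the sum over each piece has norm at most $2/\sqrt\ell$, and
\eqref{eq:cheap} applies to it. Summing over the pieces gives the result.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:band}]
There are at most $1+\log_2\kappa$ octaves, and the $n$ modes are
band-limited. So Lemma~\ref{lem:ks} gives \eqref{eq:band1}.

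For \eqref{eq:band2}, use $L$ bands with $b=\kappa^{1/L}$. The
restrictions of $d$ optimal features to these bands span a space of
dimension at most $Ld$, which contains the optimal features. So, in
Lemma~\ref{lem:band} with $Ld$ features, $G'\geq G_d$. Finally
$(b-1)/(2\sqrt b)=\sinh(\frac12\ln b)$.
\end{proof}

\subsection{Removing Correlations Between Scales}

\begin{lem}[One round of splitting]
\label{lem:split}
There are absolute constants $\eps_0,C_1>0$ such that the following holds
for $0<\eps\leq\eps_0$. Let $I_1,J_1,I_2,J_2,\ldots$ and $\mathcal T$ be
pairwise disjoint sets of modes. Assume that, for every $m$,
\[
\sigma_i\leq\eps\sigma_j\quad\text{if }(i,j)\in I_m\times J_m
\text{ or }(i,j)\in(I_m\cup J_m)\times\mathcal T .
\]
Let $U=[U_1,U_2,\ldots]$, with $U_m$ supported in $I_m\cup J_m$. Assume
that $\norm U\leq1$ and that $U$ has $l\leq\min(d/2,\#\mathcal T)$
columns. Write $U=A+B$, with $A$ supported in $\bigcup I_m$ and $B$ in
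$\bigcup J_m$. Then
\[
H(A+B)\leq H([A,B])+C_1\delta+C_1\sqrt\eps\,G_d .
\]
\end{lem}

\begin{proof}
\emph{Step 1: pivots.} Write $U_m=A_m+B_m$, and let $l_m$ be its number of
columns. We may assume $l_m\geq1$. Call \emph{pivots} of block $m$ the
$\min(l_m,\#J_m)$ modes of $J_m$ with the smallest variances. There are at
most $d$ pivots in total. By \eqref{eq:cheap}, setting the pivot rows of
$B$ to zero changes each of $H(A+B)$ and $H([A,B])$ by at most $2\delta$.
So we assume that these rows vanish.

Blocks with $\#J_m<l_m$ now have $B_m=0$. Gather their columns in a matrix
$U_0$, and let $A$ and $B$ only contain the columns of the other blocks.
We must compare $H([U_0,A+B])$ with $H([U_0,B,A])$.

\emph{Step 2: what the agent will measure.} For each remaining block, let
$E_m$ be the matrix whose columns are its $l_m$ pivots, and let $\theta_m$
be their largest variance. Set
\begin{align*}
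D_m&:=(\Id-\tfrac14B_m^\top B_m)^{1/2},&
Y_m&:=\tfrac12B_m+E_mD_m,\\
N_m&:=Y_m^\top\Sigma^{-1}Y_m,&
Z_m&:=\Sigma^{-1}Y_mN_m^{-1}.
\end{align*}
The matrices $Y_m$ and $Z_m$ are supported in $J_m$, and
$Y_m^\top Y_m=Y_m^\top Z_m=\Id$. Moreover
\begin{equation}
\label{eq:N}
\frac{3}{4\theta_m}\Id\preceq\frac{D_m^2}{\theta_m}\preceq N_m\preceq
\frac{1}{\min_{j\in J_m}\sigma_j}\Id .
\end{equation}
Let $E$, $Y_*$, $Z$ be the concatenations of the $E_m$, $Y_m$, $Z_m$. Let
$D$ and $N$ be block-diagonal with blocks $D_m$ and $N_m$. We claim that
\begin{equation}
\label{eq:Z}
\norm Z\leq3,\qquad H(Z)\leq12\delta .
\end{equation}

The non-pivot rows of $Z_m$ form the matrix
$\frac12\Sigma^{-1}B_mN_m^{-1}$, and correspond to variances at least
$\theta_m$. By \eqref{eq:N}, this matrix has norm at most $2/3$. For
$j\geq0$, its restriction to the $j$-th octave above that of $\theta_m$
has norm at most $2^{1-j}$. The pivot rows satisfy
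$E_m^\top Z_m=D_m^{-1}(\Id-\frac12B_m^\top Z_m)$, which has norm at most
$\frac2{\sqrt3}\cdot\frac43\leq2$. Different blocks have disjoint
supports, so $\norm Z\leq3$. Also, $Z$ is the sum of a matrix of norm at
most $2$ supported on the pivots, and of matrices $Z^{(j)}$, $j\geq0$, of
norm at most $2^{1-j}$ with band-limited columns. Applying
\eqref{eq:cheap} to each term proves \eqref{eq:Z}.

\emph{Step 3: a path of features.} Let the columns of $E_{\mathcal T}$ be
$l$ distinct modes from $\mathcal T$. For $t\in[0,\pi/2]$, set
\[
W(t):=[U_0,\ A\cos t+B].
\]
This matrix has $l$ columns and norm at most $1$. The matrix
$M:=Y_*^\top W(t)=[0,Y_*^\top B]$ does not depend on $t$, and
$\norm M\leq1$. Define
\[
F:=[E_{\mathcal T}-ZM,\ Z],\qquad
X(t):=[W(t),\ A\sin t]+F,\qquad
Y:=[E_{\mathcal T},\ Y_*].
\]
These have at most $2l\leq d$ columns. By \eqref{eq:cheap} and
\eqref{eq:Z}, $H(F)\leq26\delta$ and $\norm{X(t)}\leq9$. The supports and
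the identity $Y_*^\top Z=\Id$ give
\[
Y^\top Y=Y^\top X(t)=\Id .
\]

Consider plain SFs with features $X(t)$. Let
$\Theta:=E_{\mathcal T}^\top\Sigma E_{\mathcal T}$. The matrix
$Y':=\Sigma X(t)\diag(\Theta^{-1},N)$ is a basis of the span of
$\Sigma X(t)$, and
\[
Y'-Y=\left[\Sigma(W(t)-ZM)\Theta^{-1},\ \Sigma AN\sin t\right].
\]
By the separation of variances, the first part has norm at most $4\eps$.
The second has norm at most $\eps$, block by block, by \eqref{eq:N}. Now
use \eqref{eq:TPi} with the basis $Y'$. If $\eps_0$ is small enough, we
get
\[
\lVert T-X(t)Y^\top\rVert\leq C\eps,\qquad
\lVert\Pi-YY^\top\rVert\leq C\eps .
\]
Both differences have rank at most $2d$. Right multiplication by $Y^\top$
does not change $H$. So Lemma~\ref{lem:basic} yields, for $0<\tau\leq1$,
\begin{equation}
\label{eq:step}
H(X(t))\leq H(X(t)-2\tau Y)+2\tau\delta+C\eps G_d .
\end{equation}

\emph{Step 4: rotation.} The columns of $X(t)$ form three groups,
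corresponding to $U_0$, $A\cos t+B$ and $A\sin t$. Let $O$ be the
orthogonal matrix acting on these groups by
\[
[u_0,u,v]\,O=[u_0,\ u\cos\tau+v\sin\tau,\ v\cos\tau-u\sin\tau].
\]
Then $\norm{O-\Id}\leq\tau$, and
\[
X(t+\tau)O=[U_0,\ A\cos t+B\cos\tau,\ A\sin t-B\sin\tau]+FO .
\]
Since $2Y=[2E_{\mathcal T},\ B+2ED]$, it follows that
\begin{multline*}
X(t+\tau)O-\left(X(t)-2\tau Y\right)\\
=[0,\ (\cos\tau-1)B,\ (\tau-\sin\tau)B]+2\tau[E_{\mathcal T},ED]+F(O-\Id).
\end{multline*}
The values of $H$ on these three terms are at most $\tau^2G_d$,
$4\tau\delta$ and $26\tau\delta$. So \eqref{eq:step} gives
\[
H(X(t))\leq H(X(t+\tau))+32\tau\delta+(\tau^2+C\eps)G_d .
\]
Cut $[0,\pi/2]$ into $\lceil\eps^{-1/2}\rceil$ equal steps and sum:
\[
H(X(0))\leq H(X(\pi/2))+16\pi\delta+C\sqrt\eps\,G_d .
\]
Finally $X(0)=[U_0,A+B,0]+F$ and $X(\pi/2)=[U_0,B,A]+F$, with
$H(F)\leq26\delta$.
\end{proof}

Splitting doubles the number of columns. The next lemma reduces it again.
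Let $m_p$ be the expected norm of a standard Gaussian vector in $\R^p$. We
have $m_p\leq\sqrt p$ and $m_pm_{p+1}=p$, hence $m_p\geq p/\sqrt{p+1}$.

\begin{lem}[Random thinning]
\label{lem:thin}
Let $B$ have $p$ columns, and let $1\leq p'\leq p$. Let $Q$ be a uniformly
random $p\times p'$ matrix with orthonormal columns, and set
$t:=m_p/m_{p'}$. Then, for every $A$,
\[
\E_Q\,H([A,tBQ])\geq H([A,B]),\qquad
t^2\leq\frac p{p'}\left(1+\frac1{p'}\right).
\]
In particular $G_p\leq\sqrt{2p/p'}\,G_{p'}$.
\end{lem}

\begin{proof}
Let $\zeta\in\R^p$ and $\zeta'\in\R^{p'}$ be standard Gaussian. Let $\xi$
be the norm of the first $p'$ coordinates of an independent uniform unit
vector in $\R^p$. Then $Q\zeta'$ and $\xi\zeta$ have the same law, since
both are rotation invariant and their norms have the same law. This also
shows $\E[t\xi]=1$. Jensen's inequality in $\xi$ gives the first claim.
The others follow from the bounds on $m_p$.
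\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
If $d<2^{18}$ or $n\leq d$, the result follows from \eqref{eq:band1}.
Otherwise, set
\[
k:=\lfloor d/2^{18}\rfloor,\qquad p:=2^{17}k\leq d/2,\qquad
s_*:=\min\left(\lfloor\log_2k\rfloor,\lceil\log_2\ln\kappa\rceil\right).
\]
By Lemma~\ref{lem:thin}, $G_p\leq2^9G_k$ and $G_d\leq2^{10}G_k$. So it is
enough to bound $G_k$. Let $\eps:=c_0/(1+s_*)^2$, where the absolute
constant $c_0\leq\min(\eps_0,1/e)$ is small enough that
\begin{equation}
\label{eq:eps}
s_*C_1\sqrt\eps\,G_d\leq G_k/12 .
\end{equation}

\emph{Separating the scales.} Let $\mathcal T$ consist of $p$ modes with
the largest variances, and let $\sigma_*$ be the smallest variance in
$\mathcal T$. For $j\geq0$, define \emph{layer} $j$ as the set of modes
outside $\mathcal T$ with $\eps^{j+1}\sigma_*<\sigma_i\leq\eps^j\sigma_*$.
Only the layers $j\leq j_*:=\ln\kappa/\ln(1/\eps)$ can be nonempty. Each
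layer meets at most $q:=\lceil\log_2(1/\eps)\rceil+1$ octaves.

Take $U$ with $k$ orthonormal columns and $H(U)=G_k$. Split its rows into
four sets: $\mathcal T$, layer $0$, the odd layers, and the even layers
$j\geq2$. By \eqref{eq:cheap} and Lemma~\ref{lem:ks}, the first two parts
contribute at most $2\delta$ and $12\sqrt q\,\delta$ to $H(U)$. So one of
the last two parts, which we call $U^{(0)}$, satisfies
\[
H(U^{(0)})\geq G_k/2-7\sqrt q\,\delta .
\]

The layers $1\leq j\leq j_*$ of the chosen parity form the single
\emph{block of generation} $0$. Each block of generation $s$ is cut into
two blocks of generation $s+1$: its low-variance layers and its
high-variance layers, in numbers that differ by at most one. Empty blocks
are allowed. Thanks to the skipped layers, these halves and $\mathcal T$
satisfy the assumption of Lemma~\ref{lem:split}.

\emph{A potential.} Let $\lambda:=G_k/(12k)$ and
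$\Psi(U):=H(U)-\lambda\norm U_F^2$. We will build matrices
$U^{(1)},\ldots,U^{(s_*)}$. Each $U^{(s)}$ will have norm at most $1$ and
at most $p$ columns, each supported in one block of generation $s$, and we
will have
\begin{equation}
\label{eq:potential}
\Psi(U^{(s+1)})\geq\Psi(U^{(s)})-C_1\delta-C_1\sqrt\eps\,G_d-\lambda2^s .
\end{equation}
Since $\lVert U^{(0)}\rVert_F^2\leq k$ and $2^{s_*}\leq k$, inequalities
\eqref{eq:eps} and \eqref{eq:potential} imply that every matrix built
satisfies
\begin{equation}
\label{eq:potential2}
\Psi(U^{(s)})\geq G_k/4-(7\sqrt q+C_1s_*)\,\delta .
\end{equation}
Both $s_*$ and $q$ are $O(\ln\ln\kappa)$. So if the right-hand side is not
positive, the theorem is proved. We assume that it is positive.

\emph{The induction step.} Assume $U^{(s)}$ has been built, with $s<s_*$.
As $\Psi(U^{(s)})\geq0$,
\[
\lVert U^{(s)}\rVert_F^2\leq G_p/\lambda\leq6144\,k .
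\]
Apply Lemma~\ref{lem:split} to $U^{(s)}=A+B$. The matrix $[A,B]$ has norm
at most $1$ and the same Frobenius norm as $U^{(s)}$. It has at most $2p$
columns, each supported in one block of generation $s+1$.

In each of these $2^{s+1}$ blocks, make the columns orthogonal by a
rotation on the right. This does not change $H$ or the norms. Keep the
columns with squared norm above $1/8$. Let $B'$ be formed by the $l$ other
columns of the block. If $l\geq1$, replace $B'$ with $tB'Q$ as in
Lemma~\ref{lem:thin}, with $l':=\lceil l/4\rceil$ columns. Do this
independently in each block. Then:
\begin{itemize}
\item The norm stays at most $1$. Indeed $t^2\leq8$,
$\norm{B'}^2\leq1/8$, and the range of $B'$ is orthogonal to all other
columns.
\item The number of columns is at most
$8\cdot6144\,k+p/2+2^{s+1}\leq49153\,k+p/2\leq p$.
\item The expectation of $H$ is at least $H([A,B])$, by
Lemma~\ref{lem:thin} applied to one block at a time.
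\item The expected squared Frobenius norm grows by at most $1/2$ per
block, because
\[
\E\norm{tB'Q}_F^2=t^2\,\frac{l'}l\norm{B'}_F^2
\leq\norm{B'}_F^2+\frac{l}{8l'} .
\]
\end{itemize}
Hence some outcome $U^{(s+1)}$ satisfies \eqref{eq:potential}.

\emph{Conclusion.} A block of generation $s_*$ meets at most
$\ell:=q\lceil2^{-s_*}j_*\rceil$ octaves. We have $qj_*\leq C\ln\kappa$
and $2^{-s_*}\leq\max(2/k,1/\ln\kappa)$, so
$\ell\leq q+C+C(\ln\kappa)/k$. By Lemma~\ref{lem:ks},
$\Psi(U^{(s_*)})\leq H(U^{(s_*)})\leq12\sqrt\ell\,\delta$. With
\eqref{eq:potential2}, this gives
\[
G_k\leq4\left(12\sqrt\ell+7\sqrt q+C_1s_*\right)\delta
\leq C\left(\sqrt{\frac{\ln\kappa}{d}}+\ln\ln\kappa\right)\delta .
\qedhere
\]
\end{proof}

\section{Examples with the Dirichlet Prior}
\label{sec:lower}

\subsection{From Norms to MDPs}

An \emph{example} consists of positive variances
$\sigma_1,\ldots,\sigma_{n-1}<\sigma_n$ and of a norm $h_0$ on $\R^{n-1}$.
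We view $h_0$ as a function on $\R^n$ that ignores the last coordinate,
which will represent constant rewards. Define $H_0$ and $G_d(h_0)$ as
before, with $h_0$ in place of $h$. Set
\[
J_d(h_0):=\sup_X\ \E\,h_0'(Tr;\Pi r),
\]
where $X$ ranges over sets of at most $d$ features, and $h_0'(x;y)$ is the
one-sided derivative of $h_0$ at $x$ in the direction $y$.

\begin{lem}
\label{lem:mdp}
Take an example with condition number at most $\kappa$. Let
$\gamma\in(0,1)$ and $\eta>0$. There exist an MDP with $n$ states and a
number $\omega>0$ such that, in the setting of the last sentence of
Theorem~\ref{thm:main}, the variances of the prior are proportional to the
$\sigma_i$, and for all $d$,
\[
G_d\geq\omega\,(G_d(h_0)-\eta),\qquad
\Gp_d\leq\omega\,(J_d(h_0)+\eta).
\]
\end{lem}

\begin{proof}
Rescaling $\Sigma$ does not change $T$ or $\Pi$, so we may assume
$\sigma_n=1/\alpha$. Then $\lambda_i:=(1/\sigma_i-\alpha)/2$ lies in
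$(0,1]$ for $i<n$. In this proof, we order the modes so that
$\lambda_1\leq\cdots\leq\lambda_{n-1}$.

We first build a random walk with these eigenvalues, in a classical way
\cite{pm}. For $0\leq j<n$, let $M_j$ be the operator that keeps the
values of a function at states $1,\ldots,j$ and averages its other values.
For $\rho$ uniform, $M_j-M_{j-1}$ is the $L^2(\rho)$-orthogonal projector
onto a centered function $f_j$ of unit norm, and the $f_j$ are orthogonal.
The matrix
\[
P_0:=\lambda_1M_0+\sum_{j=1}^{n-2}(\lambda_{j+1}-\lambda_j)M_j
+(1-\lambda_{n-1})M_{n-1}
\]
is symmetric and stochastic, has positive entries, and satisfies
$P_0f_i=(1-\lambda_i)f_i$. For transitions drawn from $P_0$, the squared
norm \eqref{eq:dirichlet} equals
$2\langle f,(\Id-P_0)f\rangle_\rho+\alpha\norm f_\rho^2$. Its modes are
$e_i=\sqrt{\sigma_i}f_i$ for $i<n$ and the constant function
$e_n=\sqrt{\sigma_n}$, with variances $\sigma_i$.

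The action space is a finite set $\mathcal A=-\mathcal A\subset\R^{n-1}$,
and the transitions are
\[
P(s'|s,a):=P_0(s'|s)+\xi\rho(s')\sum_{i<n}a_i\,\sigma_i^{-1/2}
(1-\gamma+\gamma\lambda_i)f_i(s').
\]
These are probabilities if $\xi>0$ is small enough. The uniform policy
induces $P_0$, with stationary law $\rho$.

Take any policy. Let $\nu$ be the density of its normalized discounted
state distribution with respect to $\rho$, and let $\bar a$ be its mean
action under that distribution. Then
\[
\nu=(1-\gamma)+\gamma P_0\nu+\gamma\xi\sum_{i<n}\bar a_i\,\sigma_i^{-1/2}
(1-\gamma+\gamma\lambda_i)f_i ,
\]
so $\nu=1+\gamma\xi\sum_{i<n}\bar a_i\sigma_i^{-1/2}f_i$. The return for
the reward $r=\sum r_ie_i$ is therefore
\[
\frac{\sqrt{\sigma_n}\,r_n}{1-\gamma}+\omega\sum_{i<n}\bar a_ir_i,
\qquad\omega:=\frac{\gamma\xi}{1-\gamma}.
\]
The first term is centered and does not depend on the policy, so we can
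drop it. The vector $\bar a$ ranges over the convex hull of $\mathcal A$.
Thus the optimal return is $\omega h_{\mathcal A}$, where
$h_{\mathcal A}(x):=\max_{a\in\mathcal A}\sum_{i<n}a_ix_i$.

Choose a sequence of sets $\mathcal A$ that become dense in the dual unit
ball of $h_0$. Then $h_{\mathcal A}\to h_0$ uniformly on the unit sphere,
so $G_d/\omega\to G_d(h_0)$. As in Lemma~\ref{lem:basic}, for every
$\tau>0$ and every tie-breaking rule, the expected return of plain SFs,
divided by $\omega$, is at most
\begin{equation}
\label{eq:usc}
\frac{\E\,h_{\mathcal A}(Tr+\tau\Pi r)-\E\,h_{\mathcal A}(Tr)}{\tau}.
\end{equation}
Suppose this normalized return exceeded $J_d(h_0)+\eta$ for infinitely
many $\mathcal A$, with suitable features. Along a subsequence, the
feature spaces converge in a Grassmannian, and so do $T$ and $\Pi$. Take
the limit in \eqref{eq:usc}, then let $\tau\to0$ by dominated convergence.
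This gives $J_d(h_0)+\eta\leq J_d(h_0)$, a contradiction. Only the values
$d\leq n$ matter, so a single $\mathcal A$ works for all $d$.
\end{proof}

So $R(d,\kappa)\geq G_d(h_0)/J_d(h_0)$ for every example with condition
number at most $\kappa$.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:one}]
Let $\Sigma_0$ be a positive diagonal matrix of size $n-1$ with condition
number less than $\kappa$. Add a last mode whose variance is slightly
above the others, and take the path length itself as the norm:
\[
h_0(x):=\int_0^\infty|\Sigma_0e^{-t\Sigma_0}x|\,dt .
\]
Then $G_1(h_0)=m_1\Lambda(\Sigma_0)$. Since
$h_0(e^{\tau\Sigma_0}x)=\int_{-\tau}^\infty|\Sigma_0e^{-t\Sigma_0}x|\,dt$,
we have $h_0'(x;\Sigma_0x)=|\Sigma_0x|$. So, for any feature
$\tilde x=(x,x_n)$,
\[
\E\,h_0'(Tr;\Pi r)=m_1\frac{|\Sigma_0x|}{|\Sigma\tilde x|}\leq m_1 .
\]
Hence $R(1,\kappa)\geq\Lambda(\Sigma_0)$. By continuity of $\Lambda$, this
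extends to condition number equal to $\kappa$.

For the asymptotics, choose $\Sigma_0$ and a unit vector $x$ so that the
measure with masses $x_i^2$ at the points $\sigma_i$ approaches
$d\sigma/(\sigma\ln\kappa)$ on $[1,\kappa]$. In the limit,
\[
|\Sigma_0e^{-t\Sigma_0}x|^2=\frac1{t^2\ln\kappa}\int_t^{t\kappa}ue^{-2u}du .
\]
For $(\ln\kappa)/\kappa\leq t\leq1/\ln\kappa$, the last integral is
$1/4-o(1)$ uniformly. Integrating the square root over this range of $t$
gives $(\frac12-o(1))\sqrt{\ln\kappa}$.
\end{proof}

\subsection{Two Preliminary Facts}

\paragraph{A normal form for features.} Given a feature space, choose an
orthonormal basis $(y_l)$ of the range of $\Pi$ that diagonalizes the
quadratic form of $\Sigma^{-1}$. Set
$\theta_l:=1/(y_l^\top\Sigma^{-1}y_l)$ and $x_l:=\theta_l\Sigma^{-1}y_l$.
The $x_l$ span the feature space, and $\langle x_l,y_{l'}\rangle$ equals
$1$ if $l=l'$ and $0$ otherwise. By \eqref{eq:TPi},
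\[
Tr=\sum_l\zeta_lx_l,\qquad\Pi r=\sum_l\zeta_ly_l,
\]
where the $\zeta_l:=\langle y_l,r\rangle$ are independent standard
Gaussians. Each $\theta_l$ lies between the smallest and the largest
variance, and
\begin{equation}
\label{eq:normal}
\sum_i\frac{y_{li}^2}{\sigma_i}=\frac1{\theta_l},\qquad
\sum_i\sigma_ix_{li}^2=\theta_l,\qquad
\sum_i\sigma_i^2x_{li}^2=\theta_l^2,\qquad|x_l|\geq1 .
\end{equation}

\paragraph{Small balls.} A centered Gaussian vector $v$ with $\E|v|^2=1$
satisfies
\begin{equation}
\label{eq:smallball}
\Pr(|v|\leq t)\leq2t\qquad(t>0).
\end{equation}
Indeed, if $a_i$ are the eigenvalues of its covariance, then
$\E\,e^{-|v|^2/2t^2}=\prod_i(1+a_i/t^2)^{-1/2}\leq t$. Markov's inequality
gives the bound $\sqrt e\,t$.

\subsection{The First Term}

\begin{prop}
\label{prop:ex1}
Let $n=L+1$ and $\sigma_i=4^i$, and set
\[
h_0(x):=\sum_{j=1}^L2^{-j}\Big(\sum_{i\leq j}4^ix_i^2\Big)^{1/2}.
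\]
Then $G_d(h_0)\geq\sqrt{dL/\pi}$ for $d\leq L$, and $J_d(h_0)\leq Cd$ for
all $d$.
\end{prop}

Since $n=L+1$, this also shows that the order $\sqrt{n/d}$ in
\eqref{eq:band1} is sharp.

\begin{proof}
We have $h_0(x)\geq\sum_{j\leq L}|x_j|$. Taking as features the normalized
indicators of $d$ disjoint subsets of $\{1,\ldots,L\}$ of size
$\lfloor L/d\rfloor$ gives the first claim.

Now take features in normal form, and set
\[
u_i:=2^i(Tr)_i,\qquad\nu_j:=\Big(\sum_{i\leq j}u_i^2\Big)^{1/2},\qquad
\mu_i:=\sum_{j=i}^L2^{i-j}\frac{u_i}{\nu_j},
\]
with $0/0:=0$ and $\mu_n:=0$. For each $j$, either $\nu_j>0$ almost
surely, or all the $x_l$ and $y_l$ vanish on the first $j$ coordinates. In
the second case the $j$-th term of $h_0$ contributes nothing. Therefore
\[
\E\,h_0'(Tr;\Pi r)=\sum_l\E\,\zeta_l\langle\mu,y_l\rangle .
\]
We show that each term is at most $C$. Fix $l$, and drop it from the
notation $x_l$, $y_l$, $\theta_l$. Let $m\geq1$ be such that
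$4^{m-1}<\theta\leq4^m$.

By \eqref{eq:normal}, $|y_i|\leq2^{i-m+1}$. As $|\mu_i|\leq2$, the
coordinates $i\leq m$ contribute at most $8$. So we may assume $m<L$ and
consider the coordinates $m<i\leq L$.

Let $f_i:=2^ix_i/\sqrt\theta$. By \eqref{eq:normal}, $|f|=1$ and
$\sum4^if_i^2\leq4^m$. So $|f_i|\leq2^{m-i}$ and
$\sum_{i\leq m}f_i^2\geq3/4$. In particular
\begin{equation}
\label{eq:num}
\E\,\nu_m^2\geq3\theta/4 .
\end{equation}
Denote with primes the quantities obtained by changing the sign of
$\zeta_l$. By symmetry and Cauchy--Schwarz,
\begin{equation}
\label{eq:flip}
\E\,\zeta_l\sum_{i>m}\mu_iy_i
=\tfrac12\,\E\,\zeta_l\sum_{i>m}(\mu_i-\mu_i')y_i
\leq\tfrac12\Big(\E\sum_{i>m}(\mu_i-\mu_i')^2\Big)^{1/2}.
\end{equation}

Let $\Delta:=2|\zeta_l|\sqrt\theta$. Then $|u_i-u_i'|=\Delta|f_i|$ and
$|\nu_j-\nu_j'|\leq\Delta$. Let $j\geq i>m$. If $\nu_j\geq\nu_j'$, then
\begin{align*}
\left|\frac{u_i}{\nu_j}-\frac{u_i'}{\nu_j'}\right|
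&\leq\frac{|u_i-u_i'|}{\nu_j}
+\frac{|u_i'|}{\nu_j'}\,\frac{\nu_j-\nu_j'}{\nu_j}\\
&\leq\min\left(2,\frac{\Delta|f_i|}{\nu_m}\right)
+\frac{|u_i'|}{\nu_i'}\min\left(1,\frac\Delta{\nu_i'}\right).
\end{align*}
If $\nu_j<\nu_j'$, the same final bound holds with the primes removed from
its second term. We now use $\min(1,t)^2\leq t^{1/2}$ and
$\sum_{j\geq i}2^{i-j}\leq2$, and get
\[
(\mu_i-\mu_i')^2\leq C\Delta^{1/2}\left(\frac{|f_i|^{1/2}}{\nu_m^{1/2}}
+\frac{u_i^2}{\nu_i^{5/2}}+\frac{(u_i')^2}{(\nu_i')^{5/2}}\right).
\]
We have $\sum_{i>m}|f_i|^{1/2}\leq3$. Since $u_i^2=\nu_i^2-\nu_{i-1}^2$,
we also have
\[
\sum_{i>m}\frac{u_i^2}{\nu_i^{5/2}}\leq\int_{\nu_m^2}^\infty t^{-5/4}dt
=4\nu_m^{-1/2},
\]
and likewise with primes. The pairs $(\Delta,\nu_m)$ and $(\Delta,\nu_m')$
have the same law. So H\"older's inequality gives
\[
\E\sum_{i>m}(\mu_i-\mu_i')^2\leq C\,\E\,(\Delta/\nu_m)^{1/2}
\leq C\,(\E\Delta^2)^{1/4}\left(\E\,\nu_m^{-2/3}\right)^{3/4}.
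\]
Here $\E\Delta^2=4\theta$, and $\E\,\nu_m^{-2/3}\leq C\theta^{-1/3}$ by
\eqref{eq:smallball} and \eqref{eq:num}. So \eqref{eq:flip} is at most
$C$.
\end{proof}

\subsection{The Second Term}

Let $L\geq2$ and $n=Ld+1$. For $1\leq j\leq L$, \emph{level} $j$ consists
of $d$ modes with variance $L^{4j}$. The last mode forms level $L+1$, with
variance $L^{4(L+1)}$. Write $x^{(j)}$ for the component of $x$ on level
$j$. Define a triangular operator $\Gamma\colon\R^n\to(\R^d)^L$ by
\[
(\Gamma x)^{(j)}:=\sum_{k=j}^L\frac{x^{(k)}}{k-j+1}.
\]

\begin{prop}
\label{prop:ex2}
For $h_0(x):=|\Gamma x|$, we have
\[
G_d(h_0)\geq(\ln L-1)\sqrt{d/2},\qquad J_d(h_0)\leq C(\sqrt d+L).
\]
\end{prop}

\begin{proof}
Let $g:=\norm\Gamma\geq1$. We use three properties of $\Gamma$.
\begin{enumerate}
\item $\ln L-1\leq g\leq\ln L+1$. The upper bound comes from the row and
column sums. For the lower bound, take a unit vector $x$ with equal
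components on levels $1,\ldots,L$ and none on the last. Then
$\langle x,\Gamma x\rangle=\frac{L+1}L\sum_{t=1}^L\frac1t-1$.
\item If $x$ is supported on the levels $\geq m$, the part of $\Gamma x$
on the levels $\leq m$ has norm at most $\pi|x|$. This is Hilbert's
inequality: the matrix $(1/(a+b+1))_{a,b\geq0}$ has norm $\pi$
\cite[Ch.~IX]{hlp}.
\item If $x$ vanishes on the last mode, then $|\Gamma x|\geq|x|/2$.
Indeed, on levels $1,\ldots,L$, the matrix $\Gamma+\Gamma^\top-\Id$ has
coefficients $1/(1+|j-k|)=\int_0^1t^{|j-k|}dt$, so it is positive
semidefinite.
\end{enumerate}
The top singular value of $\Gamma$ has multiplicity at least $d$. So
$G_d(h_0)\geq gm_d\geq g\sqrt{d/2}$.

Now take features in normal form. For each $l$, choose a level $j_l$ such
that $L^{4j_l-2}\leq\theta_l\leq L^{4j_l+2}$. By \eqref{eq:normal}, the
part of $y_l$ on the levels $<j_l$ has norm at most $1/L$, and the part of
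$x_l$ on the levels $>j_l$ has norm at most $1/L^2$.

Let $v_l:=\Gamma x_l$. Write $\Gamma y_l=b_l+w_l$, with $b_l$ on the
levels $\leq j_l$ and $w_l$ on the levels $>j_l$. By properties 1 and 2,
$|b_l|\leq\pi+g/L\leq5$. Also $|w_l|\leq g$. We claim that
\begin{equation}
\label{eq:vw}
|\langle v_l,w_l\rangle|\leq4g^2L^{-2}|v_l| .
\end{equation}
If $j_l\geq L$, then $w_l=0$. Otherwise, as $\Gamma$ is triangular, the
part of $v_l$ on the levels $>j_l$ has norm at most $g/L^2$. Moreover
$|v_l|\geq\frac12(1-L^{-2})\geq\frac14$, by property 3 and $|x_l|\geq1$.
This proves \eqref{eq:vw}.

Let $V$ and $W$ be the matrices with columns $v_l$ and $w_l$. The $y_l$
are orthonormal, so the columns of $W$ with a given value of $j_l$ form a
matrix of norm at most $g$. Hence $\norm W\leq g\sqrt L$.

Set $v:=V\zeta$, $w:=W\zeta$, $b:=\sum\zeta_lb_l$ and $\nu:=\norm V_F$. If
$\nu=0$, the features are supported on the last mode and the expected
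derivative is $0$. Otherwise
\[
\E\,h_0'(Tr;\Pi r)=\E\frac{\langle v,b+w\rangle}{|v|}
\leq5\sqrt d+\E\frac{|\langle v,w\rangle|}{|v|}.
\]
The Gaussian quadratic form $\langle v,w\rangle$ satisfies, by
\eqref{eq:vw},
\[
|\E\langle v,w\rangle|\leq4g^2L^{-2}\sqrt d\,\nu,\qquad
\Var\langle v,w\rangle\leq2\lVert V^\top W\rVert_F^2\leq2Lg^2\nu^2 .
\]
So the event $|v|\geq\nu/g^2$ contributes at most
$4g^4L^{-2}\sqrt d+\sqrt{2L}\,g^3$ to $\E|\langle v,w\rangle|/|v|$. By
\eqref{eq:smallball}, its complement has probability at most $2/g^2$.
There we bound the ratio by $|w|$. Since $\E|w|^2\leq g^2d$, this
contributes at most $\sqrt{2d}$. As $g\leq1+\ln L$, the total is at most
$C(\sqrt d+L)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
All the examples are realized by Lemma~\ref{lem:mdp}, and any of them
gives a ratio at least $1$. Proposition~\ref{prop:ex1} with
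$L=\lfloor\log_4\kappa\rfloor$ gives
$R(d,\kappa)\geq c\sqrt{(\ln\kappa)/d}$ for $d\leq L$. For $d>L$, this
bound follows from $R\geq1$.

It remains to show that $R(d,\kappa)\geq c\ln\ln\kappa$, and we may assume
that $\kappa$ is large. If $d\leq\sqrt{\ln\kappa}$, this follows from the
previous bound. Otherwise, use Proposition~\ref{prop:ex2} with
$L=\lfloor(\ln\kappa)^{1/4}\rfloor$. The condition number is
$L^{4L}\leq\kappa$, and $L\leq\sqrt d$. So the ratio is at least
$c\ln L$, which is of order $\ln\ln\kappa$.
\end{proof}

\end{document}
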